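\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\begin{document}

\title{High-SNR per-sample capacity of the zero-dispersion fiber channel, uniformly in the nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the per-sample Shannon capacity of a fiber with zero average dispersion and distributed noise under an average power constraint. For every signal-to-noise ratio $s\ge2$ we give an explicit formula whose error is $O(s^{-1/2}\ln s)$, with a constant independent of the nonlinearity $\beta$. For $\beta\to0$ and $\beta s\to\infty$, the formula proves the $\ln\ln$ law predicted by path integral calculations. It shows that this law gives way to $\frac12\ln(s/2)$ at $s\sim\beta^{-2}\ln^2(1/\beta)$, and it yields the crossover function. For fixed $\beta>0$ we prove that the capacity is $\frac12\ln(s/2)+\kappa s^{-1/2}+O(1/s)$ with $\kappa>0$, and we find the asymptotics of $\kappa$ as $\beta\to0$.
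\end{abstract}

\maketitle

\textit{Introduction.} Shannon's formula $\ln(1+s)$ gives the capacity of a linear Gaussian channel at every signal-to-noise ratio (SNR) $s$ \cite{Shannon}. Nothing comparable is known for optical fiber, where the Kerr effect couples the signal to the amplifier noise. The simplest model that keeps this coupling is a fiber with zero average dispersion whose output is read sample by sample. Besides $s$ it has one dimensionless parameter $\beta$, the nonlinear phase that a field with the power of the noise would acquire along the line. With power measured in units of the noise power, the capacity in nats per sample is
\begin{equation}
\C(s)=\sup_{\E|X|^2\le s}I(X;Y),
\end{equation}
where $I$ is the mutual information between the input $X$ and the output $Y$. Turitsyn, Derevyanko, Yurkevich and Turitsyn \cite{TDYT} computed the conditional density of this channel, whose statistics had been studied by Mecozzi \cite{Mecozzi}. They proved that $\C\ge\frac12\ln s+O(1)$, both for the fiber and for a linear channel with multiplicative noise.

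Later work treats two ranges of power separately. For fixed $\beta>0$ and $s\to\infty$, Yousefi and Kschischang \cite{YK} found that a half-Gaussian amplitude is asymptotically optimal, so that $\C=\frac12\ln(s/2)+o(1)$. The corresponding limit for the linear channel with phase noise is due to Lapidoth \cite{Lapidoth}. For $1\ll s\ll\beta^{-2}$, Terekhov, Reznichenko, Kharkov and Turitsyn \cite{TRKT} maximized a quasiclassical expansion of the mutual information over smooth input densities. They predicted growth as $\ln\ln(\beta s)$ once $\beta s\gg1$, and the next order of their expansion was computed in \cite{PRT}. These calculations do not include a converse valid for all inputs. The available nonasymptotic converses are the bound $\ln(1+s)$ \cite{KYK} and a tighter duality bound that is evaluated numerically \cite{KDA}. We know of no proof of the $\ln\ln$ law, of no formula for the capacity between the two ranges, and of no result on the term that follows $\frac12\ln(s/2)$.

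This Letter addresses these three questions. Theorem~\ref{T1} gives the capacity for all $s\ge2$ to within $O(s^{-1/2}\ln s)$, uniformly in $\beta$. Theorem~\ref{T2} reduces the result to an elementary expression when $s$ and $\beta s$ tend to infinity. For $\beta\to0$ it shows that the $\ln\ln$ law outlasts the usual threshold $s\sim\beta^{-2}$ by a factor $\ln^2(1/\beta)$. Theorem~\ref{T3} expands the capacity at fixed $\beta>0$ with an error $O(1/s)$. Theorems~\ref{T1} and \ref{T3} also cover multiplicative noise.

Consider a line of length $L$ with Kerr coefficient $\gamma$, signal power $S$ and accumulated noise power $N$. Then $s=S/N$ and $\beta=\gamma NL$. After rescaling, both models of \cite{TDYT} are contained in the Stratonovich equation
\begin{equation}
\mathrm{d}u=i\beta|u|^2u\dd z+i\sigma u\circ\mathrm{d}B+\mathrm{d}\widetilde W,\qquad u(0)=X,\quad Y=u(1).
\end{equation}
Here $B$ is a standard real Brownian motion, and $\widetilde W$ is an independent complex Brownian motion with $\E|\widetilde W_z|^2=z$. The nonlinear fiber is the case $\sigma=0$, and the channel with multiplicative noise is the case $\beta=0$. Removing the accumulated phase, as in \cite{TDYT,Mecozzi}, rotates $\widetilde W$ into another complex Brownian motion $W$ independent of $B$, and gives
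\begin{equation}
Y=(X+W_1)\exp\Big(i\beta\int_0^1|X+W_z|^2\dd z+i\sigma B_1\Big).\label{chan}
\end{equation}

We write $r=|X|$ and $R=|Y|$, and $\E_r$ denotes the average for the input $X=r$. Differential entropy, discrete entropy and relative entropy are $h$, $H$ and $D$. The letter $K$ denotes absolute constants that may change from line to line; they never depend on $s$, $\beta$ or $\sigma$. We have $R=|X+W_1|$, and the average of $\ln|r+W_1|$ over the phase of $W_1$ is $\ln\max(r,|W_1|)$. Hence
\begin{equation}
\E_rR^2=r^2+1,\qquad \E_r\ln R=\ln r+j(r),\qquad j(r)=\int_r^\infty e^{-t^2}\frac{\mathrm{d}t}{t}>0.\label{mom}
\end{equation}

\medskip
\textit{Calculation of the conditional entropy.} We introduce the wrapped Gaussian density and its relative entropy with respect to a uniform phase,
\begin{equation}
g_v(\theta)=\sum_{k\in\mathbb Z}\frac{e^{-(\theta+2\pi k)^2/2v}}{\sqrt{2\pi v}},\qquad
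\varphi(v)=\int_0^{2\pi}g_v\ln(2\pi g_v)\dd\theta,
\end{equation}
and put
\begin{equation}
v(r)=\frac1{2r^2}+\sigma^2+\frac{\beta^2r^2}{6},\qquad w(r)=w_0\,e^{\varphi(v(r))},\qquad w(0)=w_0=\frac1{\sqrt{\pi e}}.\label{w}
\end{equation}
For $\sigma=0$, $v(r)$ is the variance of the output phase at given $R$ in the Gaussian approximation of \cite{TRKT}. The exact conditional entropy is described by
\[
a(r)=\ln2\pi-h(R,\arg Y\,|\,X=r).
\]
The purpose of this section is to prove that, for all $r,\beta,\sigma\ge0$,
\begin{equation}
|a(r)-\ln w(r)|\le\frac K{1+r^2},\qquad |\E_r\ln w(R)-\ln w(r)|\le\frac K{1+r^2}.\label{key}
\end{equation}

We first need bounds on $g_v$ that are uniform in $v$. Let $\ell_v(t)=\ln[2\pi g_v(\sqrt v\,t)]$, which is an even function, and let $t_k=t+k\delta$ with $\delta=2\pi/\sqrt v$. Then $1+\ell_v''(t)$ is the variance of $t_k$ under the weights $e^{-t_k^2/2}/\Sigma$, where $\Sigma=\sum_ke^{-t_k^2/2}$. The lattice sum of a unimodal function differs from its integral divided by $\delta$ by at most its maximum. Therefore
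\[
\sum_ke^{-t_k^2/4}\le1+2\sqrt\pi/\delta\le1+\sqrt2\,(\Sigma+1).
\]
Since $\Sigma\ge e^{-t^2/2}$, the weighted mean of $e^{t_k^2/4}$ is at most $4e^{t^2/2}$. By Jensen's inequality the weighted mean of $t_k^2$ is at most $2t^2+4\ln4$, and so
\begin{equation}
|\ell_v''(t)|\le K(1+t^2).\label{ell}
\end{equation}

The heat equation $\partial_vg_v=g_v''/2$ and integration by parts give the circular forms of the identities of de Bruijn and McKean \cite{McKean},
\[
\varphi'(v)=-\frac12\int\frac{(g_v')^2}{g_v}\dd\theta,\qquad \varphi''(v)=\frac12\int g_v\,[(\ln g_v)'']^2\dd\theta .
\]
Wrapping does not increase Fisher information, so $0\le-v\varphi'\le\frac12$. From (\ref{ell}) we get $v^2|\varphi''|\le K$. Since $|rv'|\le2v$ and $|r^2v''|\le6v$, it follows that
\begin{equation}
|r(\ln w)'|\le1,\qquad |r^2(\ln w)''|\le K.\label{reg}
\end{equation}

Next we estimate the size of $\varphi$. Put $y_v=\sqrt{2\pi/(ev)}$. The difference $\varphi(v)-\ln y_v$ is the entropy lost in wrapping. It lies between $0$ and the entropy of the winding number (the integer nearest to the unwrapped phase divided by $2\pi$), which is at most $K\sqrt v$ for $v\le1$. Thus $y_v\le e^{\varphi(v)}\le y_v+K$ for $v\le1$. For larger $v$ we use
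\begin{equation}
1\le e^{\varphi(v)}\le2\pi\max g_v=\sum_{m\in\mathbb Z}e^{-m^2v/2}\le1+Ke^{-v/2}\qquad(v\ge1/6).\label{largev}
\end{equation}
Together these bounds give
\begin{equation}
|w-w_0-w_1|\le K\min(1,w_1),\qquad w_1(r)=\frac1e\sqrt{\frac2{v(r)}}\le K\min\Big(r,\frac1{\beta r}\Big).\label{w1}
\end{equation}
In particular, $w_0\le w(r)\le K(1+r)$.

We now prove (\ref{key}) for $r\ge1$. The idea is to express the output through a nearly Gaussian vector whose law does not involve $\beta$ or $\sigma$. Write $W_z=zW_1+b_z$, where $b$ is a Brownian bridge independent of $W_1$, and $r+W_1=Re^{i\alpha}$ with $|\alpha|\le\pi$. The vector
\[
G=\Big(\sqrt2\,\mathrm{Re}\,W_1,\ \sqrt2\,\mathrm{Im}\,W_1,\ \sqrt{24}\int_0^1\mathrm{Re}\,b_z\dd z,\ B_1\Big)
\]
is standard Gaussian in $\mathbb R^4$. Expanding the square, we find
\[
\int_0^1|r+W_z|^2\dd z=\frac{r^2+rR\cos\alpha+R^2}3+\frac{rG_3}{\sqrt6}+Q,\qquad
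Q=2\,\mathrm{Re}\Big(W_1^*\int_0^1zb_z\dd z\Big)+\int_0^1|b_z|^2\dd z .
\]
Define
\[
\xi_1=\sqrt2\,(R-r),\quad \xi_2=\sqrt2\,r\alpha,\quad \xi_3=G_3+\frac{\sqrt6}r\Big[Q+\frac{rR(\cos\alpha-1)}3\Big],\quad \xi_4=G_4 .
\]
With $v=v(r)$, Eq.~(\ref{chan}) becomes the exact relation
\begin{equation}
\arg Y=\frac\beta3(r^2+rR+R^2)+\sqrt v\,\zeta\pmod{2\pi},\qquad
\zeta=\frac1{\sqrt v}\Big(\frac{\xi_2}{\sqrt2\,r}+\frac{\beta r\xi_3}{\sqrt6}+\sigma\xi_4\Big).\label{phase}
\end{equation}
By (\ref{w}), $\zeta$ is the projection of $\xi$ on a unit vector orthogonal to the first axis.

For $W_1=x+iy$ we have
\[
\Big|R-r-x-\frac{y^2}{2r}\Big|+\Big|r\alpha-y+\frac{xy}r\Big|\le\frac{K|W_1|^3}{r^2}.
\]
This is Taylor's formula when $|W_1|\le r/2$, and otherwise each term on the left obeys the bound separately. Also $R(\cos\alpha-1)=x-(R-r)$. Hence $\xi=G+U/r+V/r^2$, where the components of $U$ are fixed quadratic forms in $W$, and every moment of $V$ is bounded uniformly in $r\ge1$.

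Let $f$ be an even $C^2$ function on $\mathbb R^4$ with $|\nabla^2f(t)|\le K(1+|t|^2)$. The variable $\nabla f(G)\cdot U$ changes sign under $(W,B)\to(-W,-B)$, so its mean is zero. Taylor's formula then gives
\begin{equation}
|\E f(\xi)-\E f(G)|\le K/r^2.\label{parity}
\end{equation}

We next bound $h(\xi)$ from below. The map $(G_1,G_2)\to(\xi_1,\xi_2)$ is one-to-one with Jacobian $r/R$, so $h(\xi_1,\xi_2)=h(G_1,G_2)-j(r)$. Decompose $b=G_3\psi+\tilde b$, where $\psi(z)=\sqrt{3/2}\,z(1-z)$ and $\tilde b$ is independent of $G_3$. At fixed $W_1$ and $\tilde b$, the variable $\xi_3$ is a quadratic polynomial in $G_3$. Its derivative is $1+\Gamma/r$, where
\[
\Gamma=2\sqrt6\int_0^1\psi(z)\,\mathrm{Re}\,W_z\dd z
\]
is a centered Gaussian variable that does not depend on $r$. The polynomial is one-to-one once the sign of its derivative is given. Conditioning on $W_1$, $\tilde b$ and this sign yields
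\[
h(\xi_3|\xi_1,\xi_2)\ge h(G_3)+\E\ln|1+\Gamma/r|-H\big(\mathrm{sign}(1+\Gamma/r)\big)\ge h(G_3)-K/r^2 .
\]
In the last step, the linear term of the logarithm cancels on $|\Gamma|\le r/2$. The rest of the average and the entropy of the sign are controlled by the Gaussian tail, since the logarithmic singularity is integrable. As $\xi_4$ is independent of the other components, $h(\xi)\ge h(G)-K/r^2$. Using (\ref{parity}) with $f(t)=|t|^2$, we obtain
\begin{equation}
D(\xi\|G)=h(G)-h(\xi)+\tfrac12\big(\E|\xi|^2-\E|G|^2\big)\le K/r^2 .\label{KL}
\end{equation}

Let $D_*$ be the relative entropy of the pair $(\xi_1,\sqrt v\,\zeta\bmod2\pi)$ with respect to the product of the standard Gaussian law and $g_v$. Data processing and (\ref{KL}) give $0\le D_*\le K/r^2$, whatever $\beta$ and $\sigma$ are. The first term of (\ref{phase}) is a rotation that depends only on $R$, and it does not change the entropy. Writing out $D_*$ therefore gives
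\[
a(r)=D_*-\tfrac12\ln\pi-\tfrac12\E\xi_1^2+\E\ell_v(\zeta).
\]
By (\ref{ell}) and (\ref{parity}), the two averages differ by at most $K/r^2$ from their Gaussian values $1$ and $\varphi(v)$. This is the first inequality in (\ref{key}).

For the second inequality, expand $\ln w(R)$ about $r$ on the event $|W_1|\le r/2$. The mean of $R-r$ on this event is $O(1/r)$, so by (\ref{reg}) the event contributes at most $K/r^2$. On its complement, use $|\ln w(R)-\ln w(r)|\le|\ln(R/r)|$, the bound $\E_r\ln^2(R/r)\le K$ and the Cauchy--Schwarz inequality.

For $r<1$ it is enough to show that all terms in (\ref{key}) are bounded. This is clear for $\ln w(r)$ and $\E_r\ln w(R)$. The entropy $h(R|X=r)$ is bounded because $R$ has bounded density and bounded second moment. The sum $a(r)+h(R|X=r)\ge0$ is the mean relative entropy of $\arg Y$ given $R$ with respect to a uniform phase, and it vanishes for $r=0$. For $r>0$ it can only increase if we condition on the whole path $|r+W_z|$. By the skew-product representation of planar Brownian motion \cite{RY}, $\arg Y$ is then a shifted wrapped Gaussian with parameter
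\[
\sigma^2+\frac12\int_0^1\frac{\mathrm{d}z}{|r+W_z|^2}\ge\frac1{2T},\qquad T=\int_0^1|r+W_z|^2\dd z .
\]
The sum is thus at most $\E\varphi\big(1/(2T)\big)\le\E\ln[K(1+\sqrt T)]\le K$. This completes the proof of (\ref{key}).

\medskip
\textit{Channel capacity.} Let the input amplitude have a law $p$ with finite second moment. The channel commutes with rotations, and $h(R,\arg Y)\le h(R)+\ln2\pi$. Hence $I(X;Y)\le I(p)\equiv h(R)+\E a(r)$, with equality when the input phase is uniform and independent of $r$. For a positive weight $c$ on $(0,\infty)$ we define
\[
J(p,c)=I(p)+\E\ln c(R),\qquad M[c]=\sup_pe^{J(p,c)},\qquad Z[c]=\int_0^\infty wc\dd r,\qquad \Delta[c]=\int_0^\infty wc\rho\dd r,
\]
where $\rho(r)=(1+r^2)^{-1}+j(r)$. Two kinds of weight will be needed:
\begin{equation}
c_1(r)=e^{-\lambda r^2},\qquad c_2(r)=e^{-\lambda'r^2}-e^{-\lambda r^2},\qquad 0<\lambda'<\lambda.\label{weights}
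\end{equation}
We abbreviate $M(\lambda)=M[c_1]$ and $Z(\lambda)=Z[c_1]$.

The upper bound on $M[c]$ is a duality argument of the kind used in \cite{LM,KDA}. By (\ref{mom}) and Jensen's inequality, $\E_r(1+R^2)^{-1}\ge\frac12(1+r^2)^{-1}$. Thus (\ref{key}) implies $a(r)\le\E_r[\ln w(R)+K/(1+R^2)]$. For any positive function $f$ one has $h(R)+\E\ln f(R)\le\ln\int f$. Therefore
\begin{equation}
M[c]\le\int_0^\infty wc\,e^{K/(1+r^2)}\dd r\le Z[c]+K\Delta[c].\label{up}
\end{equation}

For the lower bound take the density $p=wc/Z[c]$. A circularly symmetric $X$ has planar entropy $h(r)+\E\ln(2\pi r)$, and adding $W_1$ does not decrease this entropy. By (\ref{mom}), then, $h(R)\ge h(r)-\E j(r)$. Both weights also satisfy
\[
\E_r\ln c(R)\ge\ln c(r)-\lambda .
\]
For $c_1$ this is an equality. For $c_2$, write $c_2(r)=r^2\omega(r^2)$ with $\omega(x)=\int_{\lambda'}^\lambda e^{-tx}\dd t$. The function $\ln\omega$ is convex with slope at least $-\lambda$, so the claim follows from (\ref{mom}) and Jensen's inequality. Combining these facts with (\ref{key}), we get
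\begin{equation}
J(p,c)\ge\ln Z[c]-\lambda-K\Delta[c]/Z[c].\label{low}
\end{equation}
Since $e^{-x}\ge1-x$, inequalities (\ref{up}) and (\ref{low}) give, for both weights,
\begin{equation}
\big|M[c]-Z[c]\big|\le\lambda Z[c]+K\Delta[c].\label{MZ}
\end{equation}

Now fix $s\ge2$. The function $\lambda s+\ln Z(\lambda)$ is strictly convex. It tends to infinity at both ends of $(0,\infty)$, because $w\ge w_0$ gives $Z(\lambda)\ge1/(2\sqrt{e\lambda})$. At its minimizer $\lambda$, the density $p_\lambda=we^{-\lambda r^2}/Z(\lambda)$ has second moment $s$. By (\ref{reg}) we have $(rw)'\le2w$, so integration by parts gives
\[
2\lambda sZ(\lambda)=\int_0^\infty(rw)'e^{-\lambda r^2}\dd r\le2Z(\lambda).
\]
Hence $\lambda\le1/s$ and $Z(\lambda)\ge\sqrt s/(2\sqrt e)$.

For any $p$ we have $J(p,c_1)=I(p)-\lambda(\E r^2+1)$. With $F(s)=\lambda s+\ln Z(\lambda)$, inequalities (\ref{up}) and (\ref{low}) therefore give
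\[
F(s)-K\frac{\Delta[c_1]}{Z(\lambda)}\le I(p_\lambda)\le\C(s)\le F(s)+\lambda+K\frac{\Delta[c_1]}{Z(\lambda)} .
\]
The region $r\le\sqrt s$ contributes at most $K\ln s$ to $\Delta[c_1]$, since $w\le K(1+r)$. In the remaining region $\rho\le K/s$. Thus $\Delta[c_1]/Z(\lambda)\le Ks^{-1/2}\ln s$, and we have proved our main result.

\begin{theorem}\label{T1}
Let $w$ be given by (\ref{w}), and let
\begin{equation}
F(s)=\min_{\lambda>0}\Big[\lambda s+\ln\int_0^\infty w(r)\,e^{-\lambda r^2}\dd r\Big].\label{F}
\end{equation}
There is an absolute constant $K$ such that, for all $s\ge2$, $\beta\ge0$ and $\sigma\ge0$,
\[
|\C(s)-F(s)|\le K\,\frac{\ln s}{\sqrt s}.
\]
The input with uniform phase and amplitude density proportional to $w(r)e^{-\lambda r^2}$, where $\lambda$ is the minimizer, has power $s$ and attains the capacity to the same accuracy.
\end{theorem}

The earlier trial inputs correspond to the two terms in (\ref{w1}). Replacing $w$ by $w_0$ gives the half-Gaussian input of \cite{YK}. For $\sigma=0$, replacing $w$ by $w_1$ gives the input of \cite{TRKT}.

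\medskip
\textit{Estimate of the crossover power.} Because Theorem~\ref{T1} is uniform, $\beta$ may vary with $s$. Let $\sigma=0$, $s\to\infty$ and $\beta s\to\infty$. The minimum in (\ref{F}) is attained at some $\lambda\le1/s$. In this range the terms $w_0$ and $w_1$ contribute to $Z(\lambda)$ the amounts
\[
Z_0(\lambda)=\frac1{2\sqrt{e\lambda}},\qquad
Z_1(\lambda)=\frac{\sqrt3}{e\beta}\int_0^\infty\frac{e^{-\sqrt3\lambda x/\beta}}{\sqrt{1+x^2}}\dd x=\frac{\sqrt3}{e\beta}\Big[\ln\frac\beta\lambda+O(1)\Big].
\]
Put $y=\beta/\sqrt\lambda$. By (\ref{w1}),
\[
|Z-Z_0-Z_1|\le K\int_0^\infty\frac{e^{-\lambda r^2}}{1+\beta r}\dd r\le\frac K\beta\ln(1+y).
\]
Relative to $Z_0+Z_1$, this error is at most $K\ln(1+y)/(y+\ln\beta s)$, which tends to zero uniformly in $y>0$. Hence, uniformly in $0<\lambda\le1/s$,
\begin{equation}
\ln Z(\lambda)=\ln\Big[Z_0(\lambda)+\frac{\sqrt3}{e\beta}\ln\frac\beta\lambda\Big]+o(1).\label{Zas}
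\end{equation}

Set $A=\frac{\sqrt3}{e\beta}\ln(\beta s)$ and $\Phi=\min_{\lambda>0}[\lambda s+\ln(Z_0(\lambda)+A)]$. Since $\beta/\lambda\ge\beta s$ in (\ref{Zas}), we have $F\ge\Phi-o(1)$. Conversely, differentiation shows that the minimizer $\lambda_*$ in $\Phi$ satisfies $\lambda_*\le1/(2s)$. Evaluate (\ref{F}) at $\lambda=\max\{\lambda_*,1/(s\ln\beta s)\}$. There
\[
\lambda s\le\lambda_*s+o(1),\qquad Z_0(\lambda)\le Z_0(\lambda_*),\qquad \ln(\beta/\lambda)\le(1+o(1))\ln\beta s .
\]
Thus $F\le\Phi+o(1)$, and Theorem~\ref{T1} gives $\C=\Phi+o(1)$.

To read off the limits, take $t=Z_0(\lambda)$ as the variable and put $x=s/A^2$. Rescaling $t$ by $A$ or by $\sqrt s$ gives
\[
\Phi-\ln A=\min_{t>0}\Big[\frac x{4et^2}+\ln(1+t)\Big],\qquad
\Phi-\frac12\ln\frac s2=\min_{t>0}\Big[\frac1{4et^2}+\ln\Big(\sqrt2\,\big(t+x^{-1/2}\big)\Big)\Big].
\]
Both expressions are positive. The first increases with $x$ and vanishes as $x\to0$. The second decreases with $x$ and vanishes as $x\to\infty$. Finally, $x=e^2\beta^2s/(3\ln^2\beta s)$ increases with $s$ for $\beta s>e^2$. If $\beta\to0$ and $s=m\beta^{-2}\ln^2(1/\beta)$ with $m$ fixed, then $x\to e^2m/3$. This proves the following statement.

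\begin{theorem}\label{T2}
Let $\sigma=0$. Along any sequence of parameters with $s\to\infty$ and $\beta s\to\infty$,
\begin{equation}
\C(s)=\min_{t>0}\Big[\frac s{4et^2}+\ln\Big(t+\frac{\sqrt3}{e\beta}\ln\beta s\Big)\Big]+o(1).\label{cross}
\end{equation}
Suppose also that $\beta\to0$, and put $s_*=\beta^{-2}\ln^2(1/\beta)$. Then
\begin{align*}
\C(s)&=\ln\ln(\beta s)+\ln\frac{\sqrt3}{e\beta}+o(1)&&\text{if and only if }\ s/s_*\to0,\\
\C(s)&=\frac12\ln\frac s2+o(1)&&\text{if and only if }\ s/s_*\to\infty .
\end{align*}
\end{theorem}

The first of these laws, including its constant, is the one predicted in \cite{TRKT} for $\beta^{-1}\ll s\ll\beta^{-2}$.

\medskip
\textit{High-power expansion of the Shannon capacity.} We now fix $(\beta,\sigma)\ne(0,0)$ and allow the constants in $O(\cdot)$ to depend on these parameters. At order $s^{-1/2}$ the capacity is sensitive to amplitudes $r\sim1$, where (\ref{key}) gives only boundedness. We control this region through an approximate form of Shannon's rule that $e^{\C}$ is additive for channels with disjoint alphabets \cite{Shannon}. For the weights (\ref{weights}), with $c=c_1+c_2=e^{-\lambda'r^2}$ and $\tau=\lambda-\lambda'$, we claim that
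\begin{equation}
M[c_1]+M[c_2]\le M[c]\le e^\tau\big(M[c_1]+M[c_2]\big).\label{add}
\end{equation}

To prove this, attach a label $k\in\{1,2\}$ to the input, so that $p=\mu_1p_1+\mu_2p_2$ with label probabilities $\mu_k$. Put $\chi_k=c_k/c$. The identity $h(R)=h(R|k)+H(k)-H(k|R)$ gives
\begin{equation}
J(p,c)=\sum_k\mu_k\big[J(p_k,c_k)-\ln\mu_k\big]+\E\ln\frac{P(k|R)}{\chi_k(R)} .\label{label}
\end{equation}
The last term is a mean relative entropy, so it is nonnegative. Choosing $p_1$ and $p_2$ freely and $\mu_k\propto e^{J(p_k,c_k)}$ proves the left inequality in (\ref{add}).

For the right inequality, start from any $p$ and draw the label with $P(k|r)=\chi_k(r)$. By Jensen's inequality, the sum in (\ref{label}) is at most $\ln(M[c_1]+M[c_2])$. Since $H(k|R)\ge H(k|r)$, the last term is at most $\E\,D(\chi(r)\|\chi(R))$. Now $\chi_1(r)=e^{-\tau r^2}$ is the probability that a Poisson variable of mean $\tau r^2$ vanishes. Data processing for Poisson laws and (\ref{mom}) give
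\[
\E_rD\big(\chi(r)\|\chi(R)\big)\le\tau\,\E_r\Big[r^2\ln\frac{r^2}{R^2}-r^2+R^2\Big]\le\tau,
\]
which completes the proof of (\ref{add}).

For our fixed parameters $v(r)$ is bounded away from zero, so $w$ is bounded. By (\ref{MZ}), both $Z(\lambda)$ and $M(\lambda)$ are $O(\lambda^{-1/2})$ for $\lambda\le1$. If $\lambda/2\le\lambda'<\lambda$, then $c_2\le\lambda r^2e^{-\lambda r^2/2}$. Since $r^2\rho(r)$ is bounded, (\ref{MZ}) gives $M[c_2]=Z[c_2]+O(\sqrt\lambda)$. Substituting in (\ref{add}), we find that $\Lambda(\lambda)=M(\lambda)-Z(\lambda)$ obeys
\[
\Lambda(\lambda')-\Lambda(\lambda)=O(\sqrt\lambda)\qquad(\lambda/2\le\lambda'<\lambda\le1).
\]
Summing over dyadic intervals shows that $\Lambda$ has a limit $\Lambda_0$ at zero, and
\begin{equation}
M(\lambda)=Z(\lambda)+\Lambda_0+O(\sqrt\lambda),\qquad |\Lambda_0|\le K\int_0^\infty w\rho\dd r.\label{L0}
\end{equation}
The bound on $\Lambda_0$ is (\ref{MZ}) in the limit $\lambda\to0$.

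Put $\varphi_\infty=0$ if $\beta>0$ and $\varphi_\infty=\varphi(\sigma^2)$ if $\beta=0$, and let $w_\infty=w_0e^{\varphi_\infty}$. Then $w-w_\infty=O(1/(1+r^2))$, by (\ref{largev}) in the first case and by the smoothness of $\varphi$ in the second. Hence
\[
Z(\lambda)=\frac{e^{\varphi_\infty}}{2\sqrt{e\lambda}}+\int_0^\infty(w-w_\infty)\dd r+O(\sqrt\lambda).
\]
For $\lambda$ below some $\lambda_0>0$ we therefore have
\begin{equation}
\ln M(\lambda)=\varphi_\infty-\ln\big(2\sqrt{e\lambda}\big)+\kappa\sqrt{2\lambda}+O(\lambda),\qquad
\kappa=\sqrt{2e}\,e^{-\varphi_\infty}\Big[\Lambda_0+\int_0^\infty(w-w_\infty)\dd r\Big].\label{kappa}
\end{equation}

The function $\C$ is concave, increasing and unbounded, and $\ln M(\lambda)=\sup_{s\ge0}[\C(s)-\lambda(s+1)]$. Consequently
\[
\C(s)=\inf_{\lambda>0}\big[\lambda(s+1)+\ln M(\lambda)\big].
\]
Since $\ln M(\lambda)\ge-\lambda$, values $\lambda\ge\lambda_0$ give at least $\lambda_0s$ and play no role for large $s$. For $\lambda=t/(2s)<\lambda_0$, the expression in brackets equals
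\[
\frac12\ln\frac s2+\varphi_\infty+\frac\kappa{\sqrt s}+\Big\{\frac{t-1-\ln t}2+\frac{\kappa(\sqrt t-1)}{\sqrt s}+O\Big(\frac ts\Big)\Big\}.
\]
The term in braces is $O(1/s)$ at $t=1$. For large $s$ it is at least $-O(1/s)$ for every admissible $t$, because $t-1-\ln t\ge(\sqrt t-1)^2$ and $t\le2+2(\sqrt t-1)^2$. This establishes the expansion of $\C$ with an error $O(1/s)$.

It remains to estimate $\kappa$ for $\beta>0$. By (\ref{w1}) and (\ref{L0}),
\begin{equation}
|\kappa-\kappa_0|\le K\ln\Big(2+\frac1\beta\Big),\qquad \kappa_0=\sqrt{\frac2\pi}\int_0^\infty\big(e^{\varphi(v(r))}-1\big)\dd r .\label{k0}
\end{equation}
For $\sigma=0$ and $\beta\le1$, use (\ref{w1}) on $r\le1/\beta$ and (\ref{largev}) on $r>1/\beta$. They show that $\kappa_0$ differs by at most $K/\beta$ from
\[
\sqrt{2e}\int_0^{1/\beta}w_1\dd r=\sqrt{\frac6e}\;\frac1\beta\,\mathrm{arsinh}\frac1{\sqrt3\,\beta}.
\]

To see that $\kappa$ is positive for every $\beta>0$, take a half-Gaussian amplitude of power $s$ and discard the output phase. Then $h(r)=\frac12\ln(\pi es/2)$. We bound $h(r|R)$ from above using the trial density $\pi^{-1/2}e^{-(r-R)^2}/(1-\frac12\mathrm{erfc}\,R)$ on $r>0$. This gives
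\[
\C(s)\ge h(r)-h(r|R)\ge\frac12\ln\frac s2+\frac12-\E(R-r)^2+\frac12\E\,\mathrm{erfc}\,R .
\]
The half-Gaussian density multiplied by $r$ is $\sqrt{2s/\pi}$ times the Rayleigh density of power $2s$. A Rayleigh input of that power produces a Rayleigh output of power $2s+1$. Hence $\E\,rR=\sqrt{s^2+s/2}$, and $\E(R-r)^2\le\frac12+\frac1{16s}$. The event $\{r\le1,\ |W_1|\le1\}$ shows that $\frac12\E\,\mathrm{erfc}\,R\ge\kappa_*/\sqrt s$ for $s\ge1$, with an absolute constant $\kappa_*>0$. Thus $\kappa\ge\kappa_*$, and we have obtained the following result.

\begin{theorem}\label{T3}
Fix $(\beta,\sigma)\ne(0,0)$. As $s\to\infty$,
\[
\C(s)=\frac12\ln\frac s2+\varphi_\infty+\frac{\kappa}{\sqrt s}+O\Big(\frac1s\Big),
\]
where $\varphi_\infty=0$ for $\beta>0$, $\varphi_\infty=\varphi(\sigma^2)$ for $\beta=0$, and $\kappa=\kappa(\beta,\sigma)$ is the constant in (\ref{kappa}). For $\beta>0$ this constant obeys (\ref{k0}) and is at least an absolute constant $\kappa_*>0$. For $\sigma=0$ and $0<\beta\le1$,
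\[
\Big|\kappa-\sqrt{\frac6e}\,\frac{\ln(1/\beta)}\beta\Big|\le\frac K\beta .
\]
\end{theorem}

For $\beta>0$, the same minimization applied to $Z$ shows that $F$ has this expansion with $\kappa_0$ in place of $\kappa$. By dominated convergence $\kappa_0\to0$ as $\beta\to\infty$, whereas $\kappa\ge\kappa_*$. For large fixed $\beta$ the difference $\C-F$ is therefore of exact order $s^{-1/2}$, so the power of $s$ in Theorem~\ref{T1} cannot be improved.

\medskip
\textit{Discussion and conclusions.} The bound $\C\ge\frac12\ln s+O(1)$ of \cite{TDYT} has been replaced by the two-sided formula (\ref{F}), whose error vanishes at high SNR uniformly in the nonlinearity. The weight $w(r)\dd r$ may be read as the number of distinguishable symbols in a ring of width $\mathrm{d}r$, and this reading explains the crossover. For small $\beta$, the rings with $r\lesssim1/\beta$ keep some phase information and hold about $\beta^{-1}\ln(1/\beta)$ symbols. Amplitude modulation supplies about $\sqrt s$ symbols. The two counts become comparable at $s\sim\beta^{-2}\ln^2(1/\beta)$, well after the phase of a symbol of average power has been randomized. At still higher power, their ratio is the correction $\kappa/\sqrt s$.

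We have not computed the constant in Theorem~\ref{T1}, and we do not know whether its factor $\ln s$ is needed. The coefficient $\kappa$ is defined through a limit and is explicit only to the accuracy (\ref{k0}). All results concern the per-sample model (\ref{chan}). They do not determine the spectral efficiency of a fiber with a band-limited receiver, where spectral broadening must also be taken into account \cite{Kramer}.

\end{document}
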